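\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Finite Active Sets and a Weyl Law for Tikhonov Functionals with Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
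Tikhonov functionals with a norm as penalty and infinitely many noisy data are studied.
If the Gaussian noise is rough compared with the range of the operator, the minimizer is almost surely a finite combination of extreme points of the unit ball.
In particular, total variation deblurring with a smooth kernel returns an image with finitely many values for almost every datum in $L^2$.
The expected size of the final linear system in the semismooth Newton method is shown to converge under mesh refinement.
For measures in $d$ dimensions, an operator of order $-s<-d/2$ and white noise of level $\sigma\to0$, this size is asymptotic to a universal constant times $\int|\rho/\sigma|^{2d/(2s+d)}$, where $\rho$ is the density of the noise-free minimizer.
\end{abstract}

\section{Introduction}
Our subject is the solution $\bar u$ of the problem
\begin{equation}\label{eq:main}
  \text{Minimize}\quad \frac12\norm{Ku-f}^2+\alpha J(u)\quad\text{over } u\in X .
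\end{equation}
The penalty $J$ is a norm on a real vector space $X$ with closed unit ball $B$, and $\alpha>0$.
The operator $K$ maps $X$ linearly and injectively into a separable Hilbert space $\HH$, and $KB$ is compact.
Typical penalties are $\ell^1$ norms, the norm of measures and the total variation of functions.
The extreme points of $B$ are called atoms.
We ask whether $\bar u$ consists of finitely many atoms, and if so, of how many.

For weighted $\ell^1$ penalties on $\ell^2$, Griesse and Lorenz \cite{GL} used the finite support of $\bar u$ to construct a semismooth Newton method, each step of which solves a linear system on a finite active set.
In their experiments these systems were small.
Their finiteness argument rests on the decay of square summable sequences and gives no bound that survives mesh refinement.
Indeed, their example of inverse integration turns into a problem over measures in the limit, and there the minimizer may have a density.

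Two kinds of general results on the number of atoms are in use.
Representer theorems \cite{Boyer,BC} bound it by the number of measurements, and so say nothing if $\dim\HH=\infty$.
Support recovery theorems \cite{DP,DDP,DBC} assume small noise and a noise-free solution which is already sparse and nondegenerate.
The analysis of fast solvers on spaces of measures \cite{PW,Chizat} takes finiteness and nondegeneracy as hypotheses.
For total variation denoising in several dimensions, staircasing is known in the sense that flat zones occur \cite{Jal}.

We make no assumption on the noise-free solution and prove the following.
\begin{enumerate}
\item If the noise is Gaussian and sufficiently rough, then $\bar u$ has finitely many atoms almost surely (Theorem~\ref{thm:finite}).
The noise need not be white and may belong to $\HH$.
For sufficiently smoothing operators this gives a representer theorem for almost every $f\in\HH$, and in particular complete staircasing in every dimension (Corollary~\ref{cor:tv}).
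For smooth deconvolution of measures, nondegeneracy holds almost surely as well (Corollary~\ref{cor:newton}).
\item Let $\Act_N$ be the active set at the solution of an $\ell^1$ discretization with $N$ unknowns.
Then $\E|\Act_N|$ has a finite limit $n(\sigma)$ which is independent of the meshes (Proposition~\ref{prop:mesh}).
\item Our main result determines this limit. For measures in $\R^d$, an operator of order $-s<-d/2$ and white noise of level $\sigma\to0$,
\begin{equation}\label{eq:weyl}
  \sigma^{\theta}n(\sigma)\to\gamma(s,d)\int|\rho|^{\theta}\,dx,\qquad \theta=\frac{2d}{2s+d},
\end{equation}
where $\rho$ is the density of the absolutely continuous part of the noise-free minimizer.
Moreover, $\sigma^\theta|\Act_N|$ concentrates at this value (Theorem~\ref{thm:weyl}).
\end{enumerate}

The background of the method lies in statistics.
Stein's formula \cite{Stein} expresses the mean trace of the derivative of an estimator as a covariance.
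For the $\ell^1$ penalty this trace is the size of the support \cite{ZHT}; see \cite{PP} for measures and finitely many data.
Meyer and Woodroofe \cite{MW} bounded the number of jumps in isotonic regression in this way.
That a maximum likelihood estimator over a convex set in white noise lies on a finite dimensional face goes back to Tsirelson \cite{Tsi}, and the white noise case of Theorem~\ref{thm:finite} should be regarded as a penalized form of that result.
It is the mismatch between the noise and the data norm which yields statements about data in $\HH$.
A different mechanism limits the number of atoms in one-dimensional mixture models \cite{PoWu}.

The only predecessor of \eqref{eq:weyl} known to us concerns monotone estimation, which corresponds to $d=s=1$.
It relies on the explicit description of concave majorants of Brownian motion, see \cite{Gro}.
No such description is available in general.
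We use instead a localization modeled on the variational proof of Weyl's law \cite{BS} and on Zador's theorem in quantization \cite{GrLu}.

Section~\ref{sec:opt} relates the active set to the derivative of the solution map.
Section~\ref{sec:finite} proves finiteness and mesh independence, and Section~\ref{sec:weyl} proves \eqref{eq:weyl}.
Section~\ref{sec:ex} treats inverse integration, total variation and deblurring.

\paragraph{Notation.}
The norm and inner product of $\HH$ carry no subscript.
We write $\NN(T,\eps)$ for the least number of closed $\eps$-balls covering $T$.
For compact $A\subset\R^d$, the space $\MM(A)$ consists of the finite signed measures on $A$, and $\MM_m(A)$ of those which annihilate all polynomials of degree at most $m$.
Sobolev norms are $\norm{\nu}_{-s}^2=(2\pi)^{-d}\int|\hat\nu|^2(1+|\omega|^2)^{-s}d\omega$.
Cubes are closed and parallel to the axes.
The constants $c,C>0$ may change from line to line.

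\section{Optimality Conditions}\label{sec:opt}
Convergence in $X$ always refers to the norm $\norm{K\cdot}$, so the balls $tB$ are compact.
For $g\in\HH$ let $K^*g$ be the functional $u\mapsto\scp{g}{Ku}$.
Let $\DD$ be the closure of $K^*\HH$ in the dual norm $\norm{\ell}_*=\sup_B|\ell|$.
This is a separable Banach space whose elements are continuous on every ball $tB$.
In order to admit white noise, we drop the constant $\frac12\norm f^2$ from \eqref{eq:main} and minimize
\[
  \Psi(u)=\frac12\norm{Ku}^2-\ell(u)+\alpha J(u),\qquad \ell\in\DD .
\]
We put $R(\ell)=\inf\{\norm g:\norm{\ell-K^*g}_*<\alpha/2\}$.
This function is finite and upper semicontinuous on $\DD$.

\begin{proposition}\label{prop:opt}
The functional $\Psi$ has a unique minimizer $\bar u=u(\ell)$. It is characterized by
\begin{equation}\label{eq:opt}
  \norm\eta_*\le1,\quad \eta(\bar u)=J(\bar u),\qquad\text{where }\ \alpha\eta=\ell-K^*K\bar u .
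\end{equation}
Moreover,
\begin{equation}\label{eq:mono}
  J(\bar u)\le R(\ell)^2/\alpha,\qquad
  \norm{Ku(\ell)-Ku(\ell')}^2\le(\ell-\ell')\big(u(\ell)-u(\ell')\big).
\end{equation}
\end{proposition}
\begin{proof}
If $\norm{\ell-K^*g}_*<\alpha/2$, then $\Psi(u)\ge\frac\alpha2J(u)-\frac12\norm g^2$.
Hence $\Psi(u)\le\Psi(0)$ implies $J(u)\le\norm g^2/\alpha$.
On this compact ball $\Psi$ is lower semicontinuous and strictly convex.
This gives existence, uniqueness and the first estimate.
Condition \eqref{eq:opt} says that $\eta\in\partial J(\bar u)$, and the second estimate is the monotonicity of $\partial J$.
\end{proof}

\begin{definition}
The active face is $\Act=\{v\in B:\eta(v)=1\}$. Its size is $k=k(\ell)=\dim\spn\Act\in\{0,1,\dots,\infty\}$.
\end{definition}

For measures, $\eta$ is a continuous function and $k$ is the number of points where $|\eta|=1$.

\begin{lemma}\label{lem:atoms}
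The function $k$ is Borel measurable on $\DD$.
If $k<\infty$, then $\bar u$ is a nonnegative combination of at most $k$ atoms.
\end{lemma}
\begin{proof}
By \eqref{eq:mono}, $\eta\in\DD$ depends continuously on $\ell$.
Consider the $(\ell,v_1,\dots,v_m)\in\DD\times B^m$ for which all $\eta(v_i)=1$ and the Gram determinant of the $Kv_i$ is at least $1/j$.
They form a closed set, whose projection to $\DD$ is closed because $B^m$ is compact.
The union of these projections over $j$ is $\{k\ge m\}$.

If $k<\infty$ and $\bar u\ne0$, then $\bar u/J(\bar u)$ lies in the compact convex set $\Act$ of dimension $k-1$.
By Carath\'eodory's theorem it is a convex combination of at most $k$ extreme points of $\Act$.
These are extreme in $B$, since $\Act$ is a face.
\end{proof}

By \eqref{eq:mono}, the map $g\mapsto Ku(\ell+K^*g)$ is monotone and $1$-Lipschitz on $\HH$.
Its derivative controls $k$.

\begin{lemma}\label{lem:trace}
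Suppose that this map has a G\^ateaux derivative $G$ at $g=0$.
For every orthonormal basis $(e_j)$, the series $\tr G=\sum_j\scp{Ge_j}{e_j}$ has nonnegative terms, and $\tr G\ge k$.
\end{lemma}
\begin{proof}
The symmetric part of $G$ is positive semidefinite, so the sum does not depend on the basis.
Let $v\in\Act$ and $t\ge0$.
Then $\eta(\bar u+tv)=J(\bar u)+t\ge J(\bar u+tv)$.
Thus $\bar u+tv$ satisfies \eqref{eq:opt} for the data $\ell+tK^*Kv$, with the same $\eta$.
It follows that $G$ is the identity on $K\spn\Act$.
Now complete any finite orthonormal system in this space to a basis.
\end{proof}

\section{Finite Active Sets}\label{sec:finite}
Let $(e_j)$ be an orthonormal basis of $\HH$ and let $\xi_j$ be independent standard normal variables.
We consider data
\begin{equation}\label{eq:noise}
  f=f_0+\sigma\sum_j\lambda_j\xi_je_j,\qquad f_0\in\HH,\quad\sigma>0,
\end{equation}
with a bounded sequence $\lambda_j>0$, and we set $\Lambda e_j=\lambda_je_j$.
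White noise is the case $\Lambda=I$.
We use the following standard facts \cite{LT,Bog,AT}.
\begin{itemize}
\item[(G1)] A series $\sum\xi_jx_j$ in a separable Banach space converges almost surely if and only if it converges in $L^p$ for one, or for every, $p\in[1,\infty)$. Bounded scalar multipliers preserve convergence.
\item[(G2)] If $F(\xi)$ is measurable, finite and $L$-Lipschitz under shifts of $\xi$ in $\ell^2$, then it is integrable and $\norm{F-\E F}_{L^p}\le C_pL$.
\item[(G3)] (Dudley) If $T\subset\HH$ is symmetric and has radius at most $\varrho$, then $\E\sup_{y\in T}\sum\xi_j\scp{e_j}y\le C\int_0^\varrho\sqrt{\log\NN(T,\eps)}\,d\eps$.
\item[(G4)] (Sudakov--Fernique) If two Gaussian vectors satisfy $\E U_i=\E U_i'$ and $\E(U_i-U_j)^2\le\E(U_i'-U_j')^2$ for all $i,j$, then $\E\max U_i\le\E\max U_i'$.
\end{itemize}

\subsection{A representer theorem for infinitely many data}
\begin{definition}
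The noise is rough if $Z=\sum_j\lambda_j^{-1}\xi_jK^*e_j$ converges almost surely in $\DD$.
\end{definition}

By (G1), $W=\sum_j\lambda_j\xi_jK^*e_j$ then converges too, and \eqref{eq:noise} is understood as $\ell=K^*f_0+\sigma W$.
For white noise $Z=W$, so roughness only asks that the series defining $\ell$ converges.

\begin{remark}\label{rem:rough}
The noise is rough if $KB\subset\Lambda\HH$ and $\log\NN(\Lambda^{-1}KB,\eps)\le C\eps^{-2\beta}$ for some $\beta<1$.
Indeed, the projections of $\Lambda^{-1}KB$ onto $\spn\{e_m,\dots,e_{m'}\}$ obey the same entropy bound, and their radii tend to zero as $m\to\infty$.
By (G3) the series $Z$ is Cauchy in $L^1$.
\end{remark}

\begin{theorem}\label{thm:finite}
If the noise is rough, then for all $f_0\in\HH$ and $\alpha,\sigma>0$ the derivative $G$ exists almost surely, and
\begin{equation}\label{eq:stein}
  \E k\le\E\tr G=\sigma^{-1}\E Z(\bar u)=:n(\sigma)<\infty .
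\end{equation}
In particular, $\bar u$ is almost surely a finite combination of atoms.
\end{theorem}
\begin{proof}
We have $|R(\ell+K^*g)-R(\ell)|\le\norm g$.
By (G2), $R(\ell)$ has moments of all orders, and by \eqref{eq:mono} so does $J(\bar u)$.
Hence $|Z(\bar u)|\le\norm Z_*J(\bar u)$ is integrable.

For fixed $(\xi_j)_{j>m}$, the map $(\xi_1,\dots,\xi_m)\mapsto K\bar u$ is Lipschitz from $\R^m$ to $\HH$, hence differentiable almost everywhere.
By Fubini's theorem, almost surely the restriction of $g\mapsto Ku(\ell+K^*g)$ to every space $\spn\{e_1,\dots,e_m\}$ is differentiable at $0$.
The map is $1$-Lipschitz and the union of these spaces is dense, so the G\^ateaux derivative exists.

Integration by parts in $\xi_j$ gives
\[
  \sigma\lambda_j\,\E\scp{Ge_j}{e_j}=\E\,\xi_j\scp{e_j}{K\bar u}.
\]
Divide by $\sigma\lambda_j$ and sum over $j$.
On the left we use monotone convergence, and on the right the convergence of $Z$ in $L^2$.
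This proves the equality in \eqref{eq:stein}.
Lemmas~\ref{lem:trace} and~\ref{lem:atoms} give the rest.
\end{proof}

The exceptional set may depend on $\alpha$.
Since countably many null sets can be discarded, almost sure finiteness extends to any rule which selects $\alpha$ from a fixed sequence.

\subsection{Mesh independence}
For each $N$ let $v_1,\dots,v_N\in B$ be linearly independent (they may depend on $N$), and let $B_N$ be the convex hull of the $\pm v_i$.
Assume that every point of $B$ is the limit of a sequence $b_N\in B_N$.
For measures one may take Dirac measures on grids whose width tends to zero.
The discrete problem is
\begin{equation}\label{eq:disc}
  \text{Minimize}\quad\frac12\Big\|\sum_ic_iKv_i\Big\|^2-\sum_ic_i\ell(v_i)+\alpha\sum_i|c_i|\quad\text{over }c\in\R^N .
\end{equation}
This is the problem treated in \cite{GL}.
Let $\bar c$ be its solution, $u_N=\sum\bar c_iv_i$ and $\Act_N=\{i:\bar c_i\neq0\}$.
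At the solution, the semismooth Newton method inverts the Gram matrix of $(Kv_i)_{i\in\Act_N}$.

\begin{proposition}\label{prop:mesh}
If the noise is rough, then $\E|\Act_N|\to n(\sigma)$.
Moreover, $Ku_N\to K\bar u$ and $Z(u_N)\to Z(\bar u)$ in $L^2$.
\end{proposition}
\begin{proof}
The vector $(\ell(v_i))_i$ has a density in $\R^N$.
The values which lead to a given sign pattern of $\bar c$ form a convex set, whose boundary is a null set.
On this set $\bar c$ solves
\[
  \scp{Kv_i}{Ku_N}=\ell(v_i)-\alpha\sgn\bar c_i,\qquad i\in\Act_N .
\]
Thus, as in \cite{ZHT}, the derivative $G_N$ belonging to \eqref{eq:disc} is almost surely the orthogonal projection onto $\spn\{Kv_i:i\in\Act_N\}$.
Theorem~\ref{thm:finite} with $B_N$ in place of $B$ gives $\E|\Act_N|=\sigma^{-1}\E Z(u_N)$.

By \eqref{eq:mono} for the discrete problem, $J(u_N)\le\sum|\bar c_i|\le R(\ell)^2/\alpha$.
Choose $b_N\in B_N$ with $J(\bar u)b_N\to\bar u$ and use these points as competitors in \eqref{eq:disc}.
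This gives
\[
  \tfrac12\norm{K(u_N-\bar u)}^2\le\Psi(u_N)-\Psi(\bar u)\to0 .
\]
Since $Z$ is continuous on balls, dominated convergence completes the proof.
\end{proof}

\subsection{A bound for white noise}
Let $u_0$ and $\eta_0$ belong to the noise-free data $K^*f_0$. We put
\[
  p_0=f_0-Ku_0,\qquad D(u)=J(u)-\eta_0(u)\ge0,\qquad M=J(u_0)+\frac{\norm{p_0}^2}{2\alpha}.
\]
If $f_0=Ku^\dagger$, then $M\le J(u^\dagger)$.
Expanding $\Psi$ at $u_0$ with $\alpha\eta_0=K^*p_0$ gives
\begin{equation}\label{eq:V}
  V(\sigma):=\Psi(u_0)-\Psi(\bar u)=\max_{\nu\in X}\Big\{\sigma W(\nu)-\frac12\norm{K\nu}^2-\alpha D(u_0+\nu)\Big\}\ge0 .
\end{equation}
The maximum is attained at $\bar\nu=\bar u-u_0$.

\begin{proposition}\label{prop:bound}
Let $\Lambda=I$, and suppose that $\log\NN(KB,\eps)\le(L/\eps)^{2\beta}$ for all $\eps>0$, where $0<\beta<1$.
There is a random variable $Y$, not depending on $f_0,\alpha,\sigma$, with $\E Y^p\le C(p,\beta)$ for all $p\ge1$, such that
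\[
  V(\sigma)+\tfrac12\norm{K\bar\nu}^2+\alpha D(\bar u)=\sigma W(\bar\nu)\le Y\sigma^2
  \Big[\Big(\frac{LM}\sigma\Big)^{\frac{2\beta}{1+\beta}}+\Big(\frac{L\sigma}\alpha\Big)^{\frac{2\beta}{1-\beta}}\Big].
\]
In particular, $n(\sigma)$ is at most $C(\beta)$ times the expression in square brackets.
\end{proposition}
\begin{proof}
After rescaling $J$ and $\alpha$ we may take $L=1$.
The radius of $KB$ is then bounded in terms of $\beta$, say by $2^{i_0}$, because $\NN(KB,\eps)\ge2$ for all $\eps$ below the radius.
We use the familiar peeling argument \cite{vdG}.
For integers $i\ge-i_0$ let
\[
  \Xi_i=2^{i(1-\beta)}\sup\{W(u):u\in B,\ \norm{Ku}\le2^{-i}\}.
\]
By (G3), $\E\Xi_i\le C(\beta)$. By (G2), $\norm{\Xi_i-\E\Xi_i}_{L^p}\le C_p2^{-i\beta}$, which is summable.
So $\Xi=2\sup_i\Xi_i$ has all moments, and by homogeneity
\begin{equation}\label{eq:interp}
  |W(\nu)|\le\Xi\,J(\nu)^\beta\norm{K\nu}^{1-\beta}\qquad\text{for all }\nu\in X .
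\end{equation}
Put $S=\sigma W(\bar\nu)$. The asserted equality is \eqref{eq:V}, and it implies
\[
  J(\bar u)=D(\bar u)+J(u_0)+\alpha^{-1}\scp{p_0}{K\bar\nu}\le M+S/\alpha .
\]
Hence \eqref{eq:interp} yields $S\le\sigma\Xi(2M+S/\alpha)^\beta(2S)^{(1-\beta)/2}$.
If $S\le\alpha M$, then $S\le C(\sigma\Xi M^\beta)^{2/(1+\beta)}$.
Otherwise $S\le C(\sigma\Xi\alpha^{-\beta})^{2/(1-\beta)}$.
We take $Y=C(1+\Xi)^{2/(1-\beta)}$.
Finally, $n(\sigma)=\sigma^{-2}\E S$ since $\E W(u_0)=0$.
\end{proof}

\section{The Weyl Law}\label{sec:weyl}
In this section $\Omega\subset\R^d$ is a cube, $X=\MM(\Omega)$, $J(\mu)=|\mu|(\Omega)$, and the noise is white.
We fix $f_0$ and $\alpha$ and write $\mu_0,\bar\mu$ for $u_0,\bar u$.
The density of the absolutely continuous part of $\mu_0$ is $\rho$.

\begin{definition}\label{def:order}
Let $s>d/2$. The operator $K$ has order $-s$ if, for some $s'>s$ and all $\nu\in\MM(\Omega)$,
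\[
  \norm{K\nu}\ge c\norm\nu_{-s},\qquad\big|\norm{K\nu}^2-\norm\nu_{-s}^2\big|\le C\norm\nu_{-s'}^2 .
\]
\end{definition}

We assume this from now on.
It holds, for instance, for convolutions whose symbol is continuous, has no zeros and behaves like $|\omega|^{-s}(1+O(|\omega|^{-1}))$ at infinity.

We need the following entropy estimate \cite[Section~3.3]{ET}.
If $T$ is bounded in the Besov space $B^{l}_{1,\infty}$, its elements are supported in $\Omega$, and $l+s>d/2$, then in the norm of $H^{-s}$
\begin{equation}\label{eq:entropy}
  \log\NN(T,\eps)\le C\eps^{-d/(l+s)} .
\end{equation}
The unit ball of $\MM(\Omega)$ is such a set with $l=0$.
Therefore Proposition~\ref{prop:bound} applies with $\beta=d/(2s)$. We put
\[
  \theta=\frac{2\beta}{1+\beta}=\frac{2d}{2s+d}<1,\qquad r=\sigma^{1-\theta/2}.
\]
Then $\sigma=o(r)$ as $\sigma\to0$.
With a new variable $Y\ge1$, which has all moments and does not depend on $\sigma$,
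\begin{equation}\label{eq:apriori}
  V(\sigma)+\norm{K\bar\nu}^2+D(\bar\mu)\le Yr^2\qquad\text{for }\sigma\le1 .
\end{equation}
Our plan is to find the limit of $r^{-2}\E V(\sigma)$ and to differentiate it with respect to $\sigma$.

\subsection{Local problems}
We compare the quadratic forms
\[
  q(\nu)=\norm{K\nu}^2,\qquad q_0(\nu)=(2\pi)^{-d}\int|\hat\nu(\omega)|^2|\omega|^{-2s}d\omega .
\]
Both are nonlocal, but they become almost local when many moments vanish.
Throughout, $m\ge2s$ is an integer and $o_m(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in the measures involved.
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:forms}
\begin{enumerate}
\item[(a)] Let $A$ be compact. On $\MM_m(A)$ the forms $q_0$ and $\norm\cdot_{-s}^2$ are equivalent, with ratio $1+o_m(1)$. On $\MM_m(\Omega)$ we also have $q=(1+o_m(1))q_0$.
\item[(b)] Let $(A_i)$ be a fixed finite family of disjoint compact sets, or the family of cubes $h((1+\tau)i+[0,1]^d)$, $i\in\mathbb Z^d$, with fixed $\tau>0$. For finite sums of measures $\nu_i\in\MM_m(A_i)$,
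\[ q_0\Big(\sum\nu_i\Big)=(1+o_m(1))\sum q_0(\nu_i). \]
In the second case this is uniform in $h>0$.
\item[(c)] Let $\chi_i\in C_c^\infty(\R^d)$ be finitely many nonnegative functions with $\sum\chi_i\le1$. Then $\sum\norm{\chi_i\nu}_{-s}^2\le(1+o_m(1))\norm\nu_{-s}^2$ on $\MM_m(\Omega)$.
\end{enumerate}
\end{lemma}

For a positive quadratic form $a$, let $W_a$ be a centered Gaussian process with covariance $a$. We define
\[
  \Gamma_a(T,\sigma)=\sup_{F\subset T\text{ finite}}\E\max_{\nu\in F}\Big\{\sigma W_a(\nu)-\frac12a(\nu)\Big\}.
\]
This quantity does not change when $T$ is replaced by $-T$.
It is additive on sums of sets which lie in $a$-orthogonal subspaces.

\begin{lemma}\label{lem:compare}
Let $T$ be convex, $0\in T$ and $t\ge1$.
Then $\Gamma_a(T,t\sigma)\le t^2\Gamma_a(T,\sigma)$.
If $t^{-1}b\le a\le tb$ on $\spn T$, then $\Gamma_a(T,\sigma)\le t^2\Gamma_b(T,\sigma)$.
\end{lemma}
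\begin{proof}
We have $\Gamma_a(T,t\sigma)=t^2\Gamma_a(t^{-1}T,\sigma)$ and $t^{-1}T\subset T$.
For the second claim, replace $W_a$ by $\sqrt t\,W_b$ using (G4), and $a$ by $b/t$.
This gives $\Gamma_a(T,\sigma)\le t^{-1}\Gamma_b(T,t^{3/2}\sigma)$, and the first claim applies.
\end{proof}

For a positive measure $\mu$ and a compact set $A$, the local problem is given by
\[
  T_m(\mu,A)=\{\nu\in\MM_m(A):\nu\ge-\mu\},\qquad
  \Gamma_m(\mu,A,\sigma)=\Gamma_{q_0}(T_m(\mu,A),\sigma).
\]
By Lemma~\ref{lem:forms}(a) and \eqref{eq:entropy}, Section~\ref{sec:finite} applies to the embedding of $\MM_m(A)$ into its completion under $q_0$.
So $W_{q_0}$ has a version on $\MM_m(A)$ which is linear, is continuous on balls and satisfies \eqref{eq:interp}.
For constants $\varrho,h>0$ and $z\in\R^d$, the homogeneity of $q_0$ gives
\begin{equation}\label{eq:scale}
  \Gamma_m(\varrho\,dx,z+hA,\sigma)=t^2\,\Gamma_m(dx,A,\sigma/t),\qquad t=\varrho h^{s+d/2}.
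\end{equation}
Note that $t^\theta=\varrho^\theta h^d$. The constant in the Weyl law is defined by
\begin{equation}\label{eq:const}
  c_m=\sup_{\sigma>0}\sigma^{\theta-2}\,\Gamma_m(dx,[0,1]^d,\sigma),\quad
  c_\infty=\lim_{m\to\infty}c_m,\quad \gamma(s,d)=(2-\theta)c_\infty .
\end{equation}
The elements of $T_m(dx,[0,1]^d)$ have total variation at most $2$, so \eqref{eq:interp} shows that $c_m<\infty$.
The set contains a nontrivial segment through $0$, so $c_m>0$.
The sequence $c_m$ is nonincreasing, so its limit exists.

\begin{lemma}\label{lem:upper}
Let $Q$ be a cube of side $h$ and $\mu\in\MM(Q)$ positive.
Suppose that $\mu(P)\le\varrho|P|$ for all cubes $P$ of side $\tau h$. Then
\[
  \Gamma_m(\mu,Q,\sigma)\le c_m\varrho^\theta(1+\tau)^dh^d\,r^2 .
\]
\end{lemma}
\begin{proof}
Let $F\subset T_m(\mu,Q)$ be finite.
For $z\in[0,\tau h]^d$ let $\nu_z$ be the first maximizer of $\sigma W_{q_0}-\frac12q_0$ among the translates by $z$ of the measures in $F$.
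Since $q_0$ is translation invariant, the expected maximum does not depend on $z$.
The average of the translates of $\mu$ has density at most $\varrho$.
Hence the average of $\nu_z$ over $z$ belongs to $T_m(\varrho\,dx,Q')$, where $Q'=Q+[0,\tau h]^d$.
By concavity, $\Gamma_{q_0}(F,\sigma)\le\Gamma_m(\varrho\,dx,Q',\sigma)$.
Now use \eqref{eq:scale} and \eqref{eq:const}.
\end{proof}

\begin{lemma}\label{lem:lower}
For every compact set $A$ and all $\varrho,\tau>0$,
\[
  \liminf_{\sigma\to0}r^{-2}\,\Gamma_m(\varrho\,dx,A,\sigma)\ge(1-o_m(1))(1+\tau)^{-d}c_m\varrho^\theta|A| .
\]
\end{lemma}
\begin{proof}
Fix $m$ and $\eps\in(0,1)$, and let $Q=[0,1]^d$.
Choose $\sigma_1$ and a finite set $F\subset T_m(dx,Q)$ with $\Gamma_{q_0}(F,\sigma_1)>(1-\eps)c_m\sigma_1^{2-\theta}$.
The left side depends continuously on the elements of $F$ with respect to $q_0$.
We shrink their supports slightly by a dilation, mollify, and multiply by a factor slightly below one.
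These operations preserve the vanishing moments.
So we may assume that $F$ consists of bounded functions with infimum greater than $-1$.

For compact $A'\subset Q$ and $\nu\in F$, let $\pi$ be the $L^2(A')$ projection of $\nu$ onto the polynomials of degree at most $m$.
Then $1_{A'}(\nu-\pi)\in\MM_m(A')$.
As $|Q\setminus A'|\to0$, we have $\pi\to0$ uniformly on $Q$.
Hence $1_{A'}(\nu-\pi)$ is eventually at least $-1$, and it tends to $\nu$ in $L^1$ and thus with respect to $q_0$.
Consequently there is $\delta>0$ such that
\[
  \Gamma_m(dx,A',\sigma_1)>(1-\eps)c_m\sigma_1^{2-\theta}\qquad\text{whenever }|A'|\ge1-\delta .
\]

Given $\sigma$, define $h$ by $\varrho h^{s+d/2}=\sigma/\sigma_1$, and let $A_i$ be the cubes of Lemma~\ref{lem:forms}(b).
Call $i$ good if $|A_i\cap A|\ge(1-\delta)h^d$.
By the Lebesgue density theorem, the number of good indices is at least $(|A|-o(1))((1+\tau)h)^{-d}$ as $\sigma\to0$.
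For each of them, \eqref{eq:scale} gives
\[
  \Gamma_m(\varrho\,dx,A_i\cap A,\sigma)\ge(1-\eps)c_m\varrho^\theta h^dr^2 .
\]
The sum of the sets $T_m(\varrho\,dx,A_i\cap A)$ is contained in $T_m(\varrho\,dx,A)$.
For the form $\sum q_0(\nu_i)$ the contributions of the summands add up.
By Lemmas~\ref{lem:forms}(b) and~\ref{lem:compare}, passing to $q_0$ costs a factor $1-o_m(1)$ which is independent of $h$.
Let $\sigma\to0$ and then $\eps\to0$.
\end{proof}

\subsection{Asymptotics of the optimal value}
Recall that $\eta_0$ is a continuous function with $|\eta_0|\le1$, that $D(\mu_0)=0$, and that
\begin{equation}\label{eq:D}
  D(\mu)=\int(1-\eta_0)\,d\mu^++\int(1+\eta_0)\,d\mu^- .
\end{equation}

\begin{proposition}\label{prop:value}
We have $c_\infty>0$ and $\displaystyle\lim_{\sigma\to0}r^{-2}\E V(\sigma)=c_\infty\int|\rho|^\theta dx$.
\end{proposition}
\begin{proof}
\emph{Step 1: lower bound.}
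Choose finitely many disjoint compact sets $A_l\subset\Omega$, signs $\varsigma_l$ and numbers $\varrho_l>0$ such that $\eta_0=\varsigma_l$ and $\varsigma_l\rho\ge\varrho_l$ on $A_l$.
Since $\eta_0=\sgn\rho$ almost everywhere on $\{\rho\ne0\}$, the sum $\sum\varrho_l^\theta|A_l|$ can be made arbitrarily close to $\int|\rho|^\theta$.
If $\nu_l\in T_m(\varrho_l\,dx,A_l)$, then $D(\mu_0+\sum\varsigma_l\nu_l)=0$ by \eqref{eq:D}.
Restricting \eqref{eq:V} to these measures and using Lemmas~\ref{lem:forms}(a),(b) and~\ref{lem:compare}, we obtain
\begin{equation}\label{eq:low}
  \E V(\sigma)\ge(1-o_m(1))\sum_l\Gamma_m(\varrho_l\,dx,A_l,\sigma).
\end{equation}
Apply Lemma~\ref{lem:lower}, and let $m\to\infty$ and then $\tau\to0$.
This proves that the lower limit is at least $c_\infty\int|\rho|^\theta$.

\emph{Step 2: a partition.}
Fix $\tau\in(0,1)$ and $h>0$.
Consider the cells of a cubic lattice of width $h/(1+\tau)$ which meet $\Omega$, and let $Q_i$ be the concentric cubes of side $h$.
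Choose smooth $\chi_i\ge0$, supported in $Q_i$, whose sum is at most one everywhere and equals one on $\Omega$.
Let $h$ be so small that $\eta_0$ oscillates by at most one on each $Q_i\cap\Omega$.
Then there are signs $\varsigma_i$ with $\varsigma_i\eta_0\ge-\frac12$ on $Q_i\cap\Omega$. Put
\[
  \mu_i=(|\mu_0|+\tau\,dx)|_{Q_i},\qquad
  \varrho_i=\tau+\sup_P\frac{|\mu_0|(P\cap Q_i)}{|P|},
\]
where $P$ runs through the cubes of side $\tau h$.

Fix $m$, and complete $\MM(\Omega)$ with respect to $q$.
In this Hilbert space, the elements which annihilate $\chi_i\pi$ for all $i$ and all polynomials $\pi$ of degree at most $m$ form a closed subspace $U$ of finite codimension.
Bounded functions are dense.
We approximate an orthonormal basis of $U^\perp$ by bounded functions and let $\Pi$ be the projection onto their span along $U$.
For a sufficiently good approximation, $I-\Pi$ has norm at most $1+1/m$.
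Since the range of $\Pi$ is finite dimensional, $\norm{\Pi\nu}_{L^\infty}\le C\norm{K\nu}$.
Here and in the next step, $C$ may depend on $\tau,h,m$, but not on $\sigma$.

\emph{Step 3: localization of the minimizer.}
Let
\[
  \mu'=\bar\mu^+|_{\{\eta_0\le1/2\}}-\bar\mu^-|_{\{\eta_0\ge-1/2\}},\qquad
  \tilde\nu=(I-\Pi)(\bar\nu-\mu').
\]
By \eqref{eq:D} and \eqref{eq:apriori}, $J(\mu')\le2Yr^2$ and $\norm{\Pi(\bar\nu-\mu')}_{L^\infty}\le CYr$. Hence
\[
  \sigma W(\bar\nu)\le\sigma W(\tilde\nu)+C\norm W_*Y\sigma r,\qquad
  q(\bar\nu)\ge(1+1/m)^{-2}q(\tilde\nu)-CY^2r^3 .
\]
Both error terms have expectation $o(r^2)$.
The measures $\chi_i\tilde\nu$ and their sum $\tilde\nu$ lie in $\MM_m(\Omega)$.
By Lemma~\ref{lem:forms}(a),(c) there are numbers $t_m\ge1$, tending to one, such that
\[
  V(\sigma)\le\sum_i\Big\{\sigma W(\chi_i\tilde\nu)-\frac1{2t_m}q(\chi_i\tilde\nu)\Big\}+C\norm W_*Y\sigma r+CY^2r^3 .
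\]
By construction, $\varsigma_i(\bar\mu-\mu')\ge0$ on $Q_i$.
On the event $\norm{\Pi(\bar\nu-\mu')}_{L^\infty}\le\tau$ we therefore have
\[
  \varsigma_i\chi_i\tilde\nu\in T_i:=T_m(\mu_i,Q_i\cap\Omega).
\]
There we bound each term in braces by its supremum over $\varsigma_iT_i$.
This supremum is nonnegative and has mean $t_m^{-1}\Gamma_q(T_i,t_m\sigma)$.
The complementary event has probability $o(1)$, so by \eqref{eq:apriori} it contributes $o(r^2)$ to $\E V(\sigma)$.
Lemmas~\ref{lem:forms}(a), \ref{lem:compare} and~\ref{lem:upper} now give
\begin{equation}\label{eq:up}
  \limsup_{\sigma\to0}r^{-2}\E V(\sigma)\le(1+o_m(1))\,c_m(1+\tau)^dh^d\sum_i\varrho_i^\theta .
\end{equation}

\emph{Step 4: passage to the limit.}
First let $m\to\infty$ in \eqref{eq:up}.
Let $\rho_h$ equal $\varrho_i$ on the $i$-th cell and zero elsewhere, so that $h^d\sum\varrho_i^\theta=(1+\tau)^d\int\rho_h^\theta$.
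By the differentiation theorem for measures, $\rho_h\to(|\rho|+\tau)1_\Omega$ almost everywhere as $h\to0$.
The $Q_i$ have bounded overlap, so the $\rho_h$ are bounded in $L^1$.
Since $\theta<1$, the functions $\rho_h^\theta$ are uniformly integrable, and their integrals converge.
Letting $\tau\to0$ proves the upper bound.

Finally, consider a problem with $\rho\ne0$, for instance $f_0=K(dx)+p_0$ with $K^*p_0=\alpha$ on $\Omega$.
Such a $p_0$ exists by Definition~\ref{def:order}, and $\mu_0=dx$.
For one sufficiently large $m$, \eqref{eq:low} and Lemma~\ref{lem:lower} show that the lower limit is positive.
The upper bound then forces $c_\infty>0$.
\end{proof}

\subsection{The size of the active set}
We can now prove the main result.

\begin{theorem}\label{thm:weyl}
Let $K$ have order $-s$ with $s>d/2$, let the noise be white, and let $f_0\in\HH$ and $\alpha>0$ be arbitrary.
Put $\theta=2d/(2s+d)$ and $n_*=\gamma(s,d)\int|\rho|^\theta dx$, with the constant $\gamma(s,d)\in(0,\infty)$ from \eqref{eq:const}.
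\begin{enumerate}
\item[(i)] $\sigma^\theta n(\sigma)\to n_*$ as $\sigma\to0$.
\item[(ii)] For every sequence of grids in $\Omega$ whose width tends to zero,
\[ \lim_{\sigma\to0}\limsup_{N\to\infty}\E\big(\sigma^\theta|\Act_N|-n_*\big)^2=0 . \]
\item[(iii)] If $\rho\ne0$, there is $c>0$ such that, for small $\sigma$, the expected number of atoms of $\bar\mu$ lies between $c\,\sigma^{-\theta}$ and $n(\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:V}, the derivative of $V(\sigma)$ with respect to $\xi_j$ is $\sigma\scp{e_j}{K\bar\nu}$.
The Gaussian Poincar\'e inequality and \eqref{eq:apriori} give
\[ \operatorname{Var}V(\sigma)\le\sigma^2\E\norm{K\bar\nu}^2=o(r^4). \]
With Proposition~\ref{prop:value} we conclude that $r^{-2}V(t\sigma)\to t^{2-\theta}n_*/(2-\theta)$ in $L^2$ for every $t>0$.
Again by \eqref{eq:V}, $V$ is convex in $\sigma$ with subgradient $W(\bar\nu)$. Thus, for $0<\eps<1$,
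\[
  \frac{V(\sigma)-V((1-\eps)\sigma)}\eps\le\sigma W(\bar\nu)\le\frac{V((1+\eps)\sigma)-V(\sigma)}\eps .
\]
Divide by $r^2$, and let $\sigma\to0$ and then $\eps\to0$. This shows that
\begin{equation}\label{eq:L2}
  \sigma^{\theta-1}W(\bar\nu)\to n_*\quad\text{in }L^2 .
\end{equation}
Taking expectations proves (i).

(ii) For a standard normal vector $\zeta\in\R^l$ and a Lipschitz map $F:\R^l\to\R^l$, the second order Stein formula \cite{BZ} states that
\[ \E\big(\zeta\cdot F(\zeta)-\tr F'(\zeta)\big)^2=\E|F(\zeta)|^2+\E\tr\big(F'(\zeta)^2\big). \]
We apply it in the span of $K\mu_0,Kv_1,\dots,Kv_N$ to $F=\sigma^{-1}K(u_N-\mu_0)$, whose derivative is the projection $G_N$. We find
\[
  \E\big(\sigma^{-1}W(u_N-\mu_0)-|\Act_N|\big)^2=\sigma^{-2}\E\norm{K(u_N-\mu_0)}^2+\E|\Act_N| .
\]
By Proposition~\ref{prop:mesh}, \eqref{eq:apriori} and (i), the limit of the right side as $N\to\infty$ is $O(\sigma^{-\theta})$.
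Also $W(u_N-\mu_0)\to W(\bar\nu)$ in $L^2$.
Multiply by $\sigma^{2\theta}$ and use \eqref{eq:L2}.

(iii) The upper bound is Theorem~\ref{thm:finite}.
Let $\phi\in C_c^\infty((0,1)^d)$ have integral one, and put $\phi_i=\phi(\cdot/h-i)$ for $i\in\mathbb Z^d$.
By the differentiation theorem there is $c_1>0$ such that, for small $h$, at least $2c_1h^{-d}$ indices satisfy $|\int\phi_i\,d\mu_0|\ge c_1h^d$.
Suppose that $\bar\mu$ has at most $c_1h^{-d}$ atoms.
Then at least $c_1h^{-d}$ of these $\phi_i$ vanish on its support.
Their sum $\varphi$, taken with suitable signs, satisfies $\int\varphi\,d\bar\nu\ge c_1^2$ and $\norm\varphi_{H^s}\le Ch^{-s}$.
Hence $Yr\ge\norm{K\bar\nu}\ge c_2h^s$.
If $h$ is chosen by $c_2h^s=2r\,\E Y$, this has probability at most $\frac12$.
It remains to note that $r^{-d/s}=\sigma^{-\theta}$.
\end{proof}

\begin{remark}
The singular part of $\mu_0$ and the lower order terms of $K$ enter the limit only through their effect on $\rho$.
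The exact constant is obtained for the active sets on fine grids.
For $\bar\mu$ itself we determine only the order, since several grid points may merge into one atom.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Inverse integration}
Let $\Omega=[0,b]$ with $b<1$, $\HH=L^2(0,1)$ and $K\mu(t)=\mu([0,t])$.
The kernel of $K^*K$ is $-\frac12|x-x'|$ plus a polynomial, and $K$ has order $-1$.
Propositions~\ref{prop:mesh} and~\ref{prop:bound} give, for white noise,
\[
  \lim_{N\to\infty}\E|\Act_N|\le C\big((M/\sigma)^{2/3}+(\sigma/\alpha)^2\big),
\]
and Theorem~\ref{thm:weyl} shows that the first exponent is attained.
The theorem applies in the same way to $s$-fold integration, where $K\bar\mu$ is a spline and $\theta=2/(2s+1)$.
It also covers the identification of interior sources in Poisson's equation, where $s=2$ and $d\le3$.
In these cases the kernel of $K^*K$ differs from the fundamental solution of $(-\Delta)^s$ by a smooth function.

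Inverse integration also shows that roughness is the correct hypothesis on the scale of powers.
Let $e_j(t)=\sqrt2\sin((j-\frac12)\pi t)$ and $\lambda_j=j^{-a}$ with $a\ge0$.
Then $K^*e_j$ is a cosine with amplitude of order $1/j$.
Gaussian trigonometric series with coefficients $O(j^{-1/2-\eps})$ converge uniformly.
Hence the noise is rough for $a<\frac12$, and $\bar\mu$ is finitely supported.

For $a>\frac12$ and continuous $f_0$, the data $f$ are continuous.
Since $\alpha\eta'=K\bar\mu-f$, a positive atom in $(0,b)$ would make $\eta'$ jump upwards at a maximum of $\eta$, which is impossible.
Negative atoms are excluded likewise.
Thus $\bar\mu$ has no atoms in $(0,b)$, and its support is infinite whenever it charges this interval.

\subsection{Measures and total variation}
Besides measures, for which we put $l=0$, we consider the functions of bounded variation on $\R^d$ which vanish outside $\Omega$.
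For them $J(u)$ is the total variation over $\R^d$, and we put $l=1$.
In both cases $B$ is bounded in $B^l_{1,\infty}$ and closed under distributional limits.
In the second case, the coarea formula shows that every atom is a multiple of the indicator function of an indecomposable set of finite perimeter, see \cite{ACMM,BC}.

We say that a Borel set contains \emph{almost every} $f\in\HH$ if it has full measure for all translates of some Gaussian measure on $\HH$.
Such a set is prevalent in the sense of \cite{HSY}, and in particular dense.

\begin{corollary}\label{cor:tv}
Let $K$ be injective with $\norm{Ku}\le C\norm u_{-s}$, let $\alpha>0$, and put $t=s+l$.
In each of the following cases, $\bar u$ is a finite combination of Dirac measures if $l=0$, and of indicator functions of indecomposable sets if $l=1$.
\begin{enumerate}
\item[(i)] If $t>d/2$, this holds almost surely for white noise, and
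\[ \E k\le C\big((M/\sigma)^{2d/(2t+d)}+(\sigma/\alpha)^{2d/(2t-d)}\big). \]
\item[(ii)] If $t>d$, it holds for almost every $f\in\HH$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:entropy}, Remark~\ref{rem:rough}, Theorem~\ref{thm:finite} and Proposition~\ref{prop:bound} with $\beta=d/(2t)$.

For (ii) choose $a$ with $d/2-l<a<s-d/2$.
On distributions supported in $\Omega$, the embedding of $H^{-a}$ into $H^{-s}$ is a Hilbert--Schmidt operator.
So is the extension of $K$ to the closure of $X$ in $H^{-a}$.
Let $\lambda_j$ be its nonzero singular values and $e_j\in\HH$ the corresponding singular vectors.
If necessary, complete these to a basis and assign square summable positive weights to the new vectors.
Then the noise in \eqref{eq:noise} belongs to $\HH$, and $\norm{\Lambda^{-1}Ku}\le\norm u_{-a}$.
By \eqref{eq:entropy} and Remark~\ref{rem:rough} it is rough.
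Theorem~\ref{thm:finite} applies to every $f_0$, and $\{k<\infty\}$ is a Borel set by Lemma~\ref{lem:atoms}.
\end{proof}

Part (ii) covers deblurring with any nonzero Schwartz kernel in any dimension.
Part (i) covers the Radon transform in the plane, for which $s=\frac12$ \cite{Nat}.
Thus total variation tomography from complete data in white noise produces finitely many gray values almost surely, however smooth the object is.
For fixed $\alpha$, the expected number of atoms is $O(\sigma^{-4/5})$ as $\sigma\to0$.

\subsection{Newton's method for deblurring of measures}
Let $X$ be the space of measures on the torus $\mathbb T^d$ and $\HH=L^2(\mathbb T^d)$.
Let $K$ be the convolution with a $C^\infty$ function none of whose Fourier coefficients vanishes.
We take for $(e_j)$ the trigonometric basis, ordered by frequency, and let $\lambda_j$ decay at most polynomially.
Then $Z$ and $W$ converge together with all derivatives, so the noise is rough and $\eta$ is smooth.
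The following is a grid-free counterpart of the local convergence theorem of \cite{GL}.

\begin{corollary}\label{cor:newton}
Almost surely, $\{|\eta|=1\}$ is a finite set $\{\bar x_1,\dots,\bar x_k\}$, all Hessians $\nabla^2\eta(\bar x_i)$ are definite, and $\bar\mu=\sum\bar c_i\delta_{\bar x_i}$ with all $\bar c_i\ne0$.
Newton's method for $(x,c)\mapsto\Psi(\sum_{i\le k}c_i\delta_{x_i})$ converges locally quadratically to $(\bar x,\bar c)$.
\end{corollary}
\begin{proof}
Finiteness is Theorem~\ref{thm:finite}.
Fix $k\ge1$ and signs $\varsigma_i$, and put $\alpha\eta_{x,c}=\ell-K^*K\sum c_i\delta_{x_i}$.
For distinct points $x_i$ and a unit vector $v$, consider the smooth Gaussian field
\[
  (x,c,v)\mapsto\Big(\big(\eta_{x,c}(x_i)-\varsigma_i,\ \nabla\eta_{x,c}(x_i)\big)_{i\le k},\ \nabla^2\eta_{x,c}(x_1)v\Big).
\]
It has $k(d+1)+d$ components and one parameter fewer.
Its covariance is nonsingular, because $K$ is injective on distributions.
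A $C^1$ random field with more components than parameters and locally bounded densities has no zero almost surely \cite[Proposition~6.11]{AW}.
Taking the union over $k$ and the signs, we exclude singular Hessians at the points $\bar x_i$.
As these are extrema of $\eta$, the Hessians are definite.
The same argument without $v$ and the last block, and with $c_1=0$, excludes vanishing coefficients.

Hence the function in the statement is smooth near $(\bar x,\bar c)$. Its second derivative in a direction $(\dot x,\dot c)$ is
\[
  \Big\|K\sum_i(\dot c_i\delta_{\bar x_i}-\bar c_i\,\dot x_i\cdot\nabla\delta_{\bar x_i})\Big\|^2
  -\alpha\sum_i\bar c_i\,\dot x_i\cdot\nabla^2\eta(\bar x_i)\dot x_i .
\]
The matrices $-\bar c_i\nabla^2\eta(\bar x_i)$ are positive definite and $K$ is injective.
So this form is positive definite, and the classical convergence theorem applies.
\end{proof}

\section{Conclusion}
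Sparsity of Tikhonov minimizers requires neither finitely many data nor a sparse object.
Rough Gaussian noise suffices, for every norm whose unit ball has a compact image.
The expected size of the Newton system at the solution has a mesh independent limit, and for finitely smoothing operators on measures this limit obeys the law \eqref{eq:weyl}.

These results do not bound the active sets far from the solution, the conditioning of the systems, or the number of Newton steps, which is known to grow under refinement in related problems \cite{PH}.
The value of $\gamma(s,d)$ in general, an exact constant for the atoms of $\bar\mu$, and an analogue of \eqref{eq:weyl} for the total variation remain to be found.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:forms}]
(a) Let $\chi\in C_c^\infty$ equal one on $A$. For $\nu\in\MM_m(A)$,
\[
  \hat\nu(\omega)=\sum_{j>m}\frac{(-\mathrm i)^j}{j!}\int\chi(x)(\omega\cdot x)^j\,d\nu(x),
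  \qquad\norm{\chi\,(\omega\cdot x)^j}_{H^s}\le(C|\omega|)^j .
\]
For fixed $L$ and $|\omega|\le L$ it follows that $|\hat\nu(\omega)|\le o_m(1)|\omega|^s\norm\nu_{-s}$, with a finite factor for each $m$.
So these frequencies contribute $o_m(1)\norm\nu_{-s}^2$ to $q_0(\nu)$ and to $\norm\nu_{-t}^2$ for any $t\ge s$.
On $|\omega|>L$ we compare the weights, and then we take $L$ large.
This proves the claim on $q_0$, and also
\begin{equation}\label{eq:lowfreq}
  \norm\nu_{-t}\le o_m(1)\norm\nu_{-s}\qquad\text{for fixed }t>s\text{ and }\nu\in\MM_m(A).
\end{equation}
The claim on $q$ follows from \eqref{eq:lowfreq} with $t=s'$.

(b) For measures with vanishing moments up to degree $m\ge2s$, the bilinear form of $q_0$ is
\[ q_0(\nu,\nu')=\iint\kappa(x-x')\,d\nu(x)\,d\nu'(x'). \]
Here $\kappa(x)$ is a multiple of $|x|^{2s-d}$, or of $|x|^{2s-d}\log|x|$ if $2s-d$ is an even integer \cite[Chapter~8]{Wen}.
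For $\varphi\in C_c^\infty(\R^{2d})$, the Fourier transform gives
\[
  \Big|\iint\varphi\,d\nu\,d\nu'\Big|\le\norm\varphi_{H^{2s+2}}\norm\nu_{-s-1}\norm{\nu'}_{-s-1}.
\]
Since $\kappa$ is smooth away from the origin, a cutoff yields
\[ |q_0(\nu_i,\nu_j)|\le C_{ij}\norm{\nu_i}_{-s-1}\norm{\nu_j}_{-s-1}\qquad\text{for }i\ne j. \]
Together with \eqref{eq:lowfreq} and (a), this settles the finite case.

For the lattice we may assume $h=1$ by homogeneity.
The cube $A_i-A_j$ has distance at least $c_\tau|i-j|$ from the origin.
Subtract from $\kappa$ its Taylor polynomial of degree $\lceil2s\rceil\le m$ at the center of this cube.
This does not change the integral.
Near the cube, the remainder and each of its derivatives are $O(|i-j|^{-d-1})$.
Thus $C_{ij}\le C_\tau|i-j|^{-d-1}$, which is summable over $j$.
By \eqref{eq:lowfreq}, (a) and translation invariance,
\[
  \sum_{i\ne j}|q_0(\nu_i,\nu_j)|\le C_\tau\sum_i\norm{\nu_i}_{-s-1}^2\le o_m(1)\sum_iq_0(\nu_i).
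\]

(c) The commutator of $(I-\Delta)^{-s/2}$ with multiplication by $\chi_i$ is bounded from $H^{-s-1}$ to $L^2$. Hence
\[
  \norm{\chi_i\nu}_{-s}\le\norm{\chi_i(I-\Delta)^{-s/2}\nu}_{L^2}+C\norm\nu_{-s-1}.
\]
Square, sum over $i$, and use $\sum\chi_i^2\le1$ and \eqref{eq:lowfreq}.
\end{proof}

\end{document}
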